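# Latent Feature Models with Few Spare Features Have Quadratic Sample Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

A latent feature model approximates each observation by a subset sum of $K$ feature vectors. For data in the unit ball of $\mathbb R^D$, the Latent Feature Lasso of Yen et al. (2017) comes within $\epsilon$ of the best $K$-feature risk using $O(K/\epsilon)$ features and $\tilde O(DK/\epsilon^3)$ samples, under norm and curvature conditions. We show that, for $0\le\eta\le1$, a budget of $(1+\eta)K$ features and $\tilde O(K^2/(\epsilon(\epsilon+\eta)))$ samples suffices for every distribution on the unit ball, with no dependence on $D$ or on the norm of the dictionary. The estimator takes exponential time. Our main result is an information-theoretic converse. For a small absolute constant $c$, large $K$, $D\ge K/c$ and $\epsilon\le c$, every estimator with at most $(1+c)K$ features needs $K^2/(\epsilon\,\mathrm{polylog}\,K)$ samples. The minimax sample complexity is therefore $\tilde\Theta(K^2/\epsilon)$ for each fixed $\eta\in(0,c]$.

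## 1. Introduction

A mixture model explains an observation by one of $K$ components. A latent feature model (LFM) lets it use any subset of them (Griffiths & Ghahramani, 2005), so that $K$ vectors generate $2^K$ patterns. We ask how many samples this freedom costs.

One line of work recovers the features when the data follow the model and the codes satisfy structural conditions (Slawski et al., 2013; Tung & Smola, 2014; CRYSTAL, 2026). Yen et al. (2017) instead bound the reconstruction risk on arbitrary bounded data. Their Theorem 3 gives excess risk $\epsilon$ in polynomial time, with $O(K/\epsilon)$ features and $\tilde O(DK/\epsilon^3)$ samples. Its constants depend on a restricted strong convexity parameter and a norm bound. Their Theorem 7 gives $\tilde O(DK/\epsilon^2)$ samples for norm-constrained empirical risk minimization.

LFMs are also $K$-dimensional coding schemes in the sense of Maurer & Pontil (2010). Their Theorem 2, the closest dimension-free result, gives $\tilde O(K^2b^2/\epsilon^2)$ samples when all $2^K$ subset sums have norm at most $b$, for $b\ge1$. Related bounds scale with $DK$ and require bounded features (Vainsencher et al., 2011; Gribonval et al., 2015; Liu et al., 2016). The lower bounds we know of are at most linear in $K$, as for clustering (Bartlett et al., 1998), or concern parameter recovery in other models (Jung et al., 2016).

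We make two contributions.

- We reduce the number of features in the risk bound of Yen et al. from $O(K/\epsilon)$ to $(1+\eta)K$, and the number of samples from $\tilde O(DK/\epsilon^3)$ to $\tilde O(K^2/\epsilon)$, for any fixed $\eta\in(0,1]$. Bounded data is the only assumption.
- We prove that, for small $\eta$ and $\epsilon$ and large $K$ and $D$, no estimator improves on this sample size by more than logarithmic factors, whatever its running time.

The improvement is statistical: unlike the Latent Feature Lasso, our estimator does not run in polynomial time.

## 2. Latent Feature Models

Let $P$ be a distribution on the unit ball of $\mathbb R^D$. For a dictionary $W\in\mathbb R^{k\times D}$, define
$$\mathcal C(W)=\{W^Tz:z\in\{0,1\}^k\},\qquad f(x;W)=\operatorname{dist}(x,\mathcal C(W))^2,\qquad r(W)=\mathbb E f(x;W).$$
We omit the factor $1/2$ used by Yen et al. Since $0\in\mathcal C(W)$, the loss lies in $[0,1]$. Let $r_K^*$ be the infimum of $r(W)$ over all $W\in\mathbb R^{K\times D}$.

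An estimator has $s$ *spare features* if it outputs at most $K+s$ rows. We write $\eta=s/K$. Let $N^*(K,s,\epsilon)$ be the least sample size for which, in every dimension, some such estimator satisfies $\mathbb E\,r(\hat W)\le r_K^*+\epsilon$ for all $P$. The letters $C,c$ denote positive absolute constants that may change between occurrences.

## 3. A Two-Stage Estimator

The estimator is a form of residual quantization (Juang & Gray, 1982). It uses two independent batches of $N$ observations.

1. Minimize the empirical risk of the first batch over $\mathbb R^{K\times D}$, obtaining $\hat W_1$. Let $e(x)$ be $x$ minus its nearest point in $\mathcal C(\hat W_1)$, with ties broken by a fixed rule.
2. Minimize the empirical risk of the residuals $e(x)$ of the second batch over $\mathbb R^{s\times D}$, obtaining $\hat W_2$.
3. Output the dictionary $\hat W$ formed by the rows of $\hat W_1$ and $\hat W_2$.

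Both minima are attained, because each is the best of finitely many least-squares problems, one for each binary code matrix.

## 4. Analysis

### 4.1. Risk Bound

**Theorem 1.** *Let $K\ge1$, $0\le s\le K$, $N\ge2$ and $0<\rho\le1/2$. Set $L=\log(2KN)$ and $\alpha=(K^2L^3+\log(1/\rho))/N$. For every $P$ on the unit ball, with probability at least $1-\rho$,*
$$r(\hat W)-r_K^*\le C\min\{\sqrt\alpha,\ \alpha L/\eta\}.$$
*The second term is read as infinite when $s=0$.*

Replacing $DK$ by $K^2$ loses at most a logarithm even when $D<K$. Indeed, if $K\ge CD\log(2D/\epsilon)$, binary expansion of each coordinate gives risk at most $\epsilon$ without any data.

### 4.2. Lower Bounds

**Theorem 2.** *There are absolute constants $c,C$ with the following property. Let $K\ge C$, $D\ge CK$, $0<\epsilon\le c$ and*
$$N\le \frac{K^2}{\epsilon\log^CK}.$$
*For every estimator, possibly randomized, that uses $N$ samples and outputs at most $(1+c)K$ features, there is a distribution on the unit ball of $\mathbb R^D$ such that*
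$$r_K^*\le C\epsilon^2\qquad\text{and}\qquad \Pr\{r(\hat W)>4\epsilon\}\ge0.9 .$$

The estimator's features may have any norm. The dictionary witnessing $r_K^*\le C\epsilon^2$ has Frobenius norm $O(\sqrt K)$.

The hard distribution has two parts. Most of its mass forces every good dictionary to contain a fixed system of Boolean equations, up to a small error and a low-rank change. The rest, of mass $\Theta(\epsilon)$, consists of test points. Each test point reveals one symbol of a hidden table with $K^2/\mathrm{polylog}\,K$ entries. The equations implement a probabilistically checkable proof, so a dictionary can reconstruct the test point only if it stores a codeword containing that symbol. With few spare features, it cannot store enough codewords to guess the unseen symbols.

A standard testing argument accounts for the dependence on $\epsilon$ and $\eta$.

**Proposition 3.** *If $\epsilon+\eta\le1/8$, then $N^*(K,s,\epsilon)\ge K/(200\epsilon(\epsilon+\eta))$.*

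Taking $\rho=1/N$ in Theorem 1 and combining the three bounds gives the following.

**Corollary 4.** *For $K\ge C$, $\epsilon\le c$ and $\eta=s/K\le c$,*
$$\max\Big\{\frac{K^2}{\epsilon\log^CK},\ \frac{K}{200\epsilon(\epsilon+\eta)}\Big\}\le N^*(K,s,\epsilon)\le\frac{CK^2\log^4(K/\epsilon)}{\epsilon(\epsilon+\eta)}.$$
*In particular, $N^*=\tilde\Theta(K^2/\epsilon)$ whenever, in addition, $\epsilon+\eta\ge1/\mathrm{polylog}\,K$.*

### 4.3. The Role of the Feature Budget

The following elementary bound shows that Theorem 2 needs a restriction on the number of features.

**Proposition 5.** *For $N\ge2$, an estimator using polynomially many arithmetic operations outputs $O(N\log N)$ features and satisfies $\mathbb E\,r(\hat W)\le r_K^*+(2K+1)/N$ for every $P$ on the unit ball.*

Thus $O(K/\epsilon)$ samples suffice when the budget exceeds that of Yen et al. by a logarithmic factor.

## 5. Conclusion

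With a small fixed fraction of spare features, the sample complexity of LFMs is $K^2/\epsilon$ up to logarithms. For exactly $K$ features, our bounds are $\tilde\Omega(K^2/\epsilon+K/\epsilon^2)$ and $\tilde O(K^2/\epsilon^2)$. These determine the exponents of $K$ and $\epsilon$ separately, but leave the joint rate open. We also do not determine the budget at which the dependence on $K$ becomes linear.

## 6. Appendix

### 6.1. Comparison of Guarantees

Table 1: Guarantees for excess risk $\epsilon$ on the unit ball, up to logarithms.

| Result | Features | Samples | Conditions | Polynomial time |
|---|---|---|---|---|
| Yen et al., Theorem 3 | $K/\epsilon$ | $DK/\epsilon^3$ | norm, curvature | yes |
| Yen et al., Theorem 7 | $K$ | $DK/\epsilon^2$ | norm | no |
| Maurer & Pontil | $K$ | $K^2b^2/\epsilon^2$ | subset sums bounded by $b$ | no |
| Theorem 1 | $(1+\eta)K$ | $K^2/(\epsilon(\epsilon+\eta))$ | $0\le\eta\le1$ | no |
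| Theorem 2 | $\le(1+c)K$ | at least $K^2/\epsilon$ | $K\ge C$, $D\ge CK$, $\epsilon\le c$ | any estimator |
| Proposition 5 | $K/\epsilon$ | $K/\epsilon$ | in expectation | yes |

### 6.2. Proof of Theorem 1

Following Maurer & Pontil (2010), we separate the choice of a subspace from the dictionary inside it. Let
$$\mathcal G=\{x\mapsto\operatorname{dist}(Ox,\mathcal C(M)):\ O\in\mathbb R^{2K\times D},\ \|O\|_{op}\le1,\ M\in\mathbb R^{K\times2K}\}.$$
These functions map the unit ball to $[0,1]$, and $0\in\mathcal G$. The matrix $M$ is unbounded.

**Lemma 1.** *On any $n$ points of the unit ball and for $0<\tau\le1$, the class $\mathcal G$ has a sup-norm $\tau$-cover of log-cardinality at most $CK^2\tau^{-2}\log(2Kn/\tau)$.*

*Proof.* On such points, linear functionals of norm at most one have sup-norm $\gamma$-covers of log-cardinality $C\gamma^{-2}\log(2n/\gamma)$ (Zhang, 2002, Theorem 4). Apply this to each row of $O$ with $\gamma=\tau/(4\sqrt{2K})$. Within the allowed cardinality, we may then replace the vectors $Ox_i$ by fixed vectors $y_i$ with $\|Ox_i-y_i\|\le\tau/4$. In particular $\|y_i\|\le2$.

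Put $A=M^T$ and $t(z)=\max\{1,\|Az\|\}$. Among the vectors $z/t(z)$ with $z\in\{0,1\}^K$, choose $K$ of maximal absolute determinant, say $z_j/t_j$. This is a barycentric spanner (Awerbuch & Kleinberg, 2008): by Cramer's rule, each $z/t(z)$ is a combination of them with coefficients in $[-1,1]$.

Each $Az_j/t_j$ lies in the unit ball of $\mathbb R^{2K}$. Round it to a point $v_j$ of a fixed $\tau/(32K)$-net, and define $A'$ by $A'z_j=t_jv_j$. Then
$$\|(A-A')z\|\le\frac{\tau}{32}\max\{1,\|Az\|\}\qquad(z\in\{0,1\}^K).\tag{1}$$
In either codebook, a point nearest to $y_i$ has norm at most $4$. By (1), $\|A'z\|\le4$ implies $\|Az\|\le8$. Hence replacing $A$ by $A'$ changes each distance by at most $\tau/4$. There are at most $2^{K^2}(CK/\tau)^{2K^2}$ choices of the $z_j$ and $v_j$.

Once these are fixed, $A'$ is linear in $(t_1,\dots,t_K)$. The distances are determined to within $\tau/4$ by the signs of
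$$\|y_i-A'z\|^2-(l\tau/4)^2,\qquad i\le n,\quad z\in\{0,1\}^K,\quad 0\le l\le\lceil8/\tau\rceil .$$
Any $Q\ge K$ polynomials of degree at most two in $K$ variables have at most $(CQ/K)^K$ sign patterns (Warren, 1968; Pollack & Roy, 1993). Here $Q\le Cn2^K/\tau$, which completes the count. ∎

Let $\|g\|_P$ and $\|g\|_N$ denote the population and empirical $L^2$ norms. The next argument uses localized sup-norm chaining, as in Srebro et al. (2010).

**Lemma 2.** *With probability at least $1-\rho/2$, every $g\in\mathcal G$ satisfies $|\|g\|_P-\|g\|_N|\le C\sqrt\alpha$.*

*Proof.* Take an independent sample $x'_1,\dots,x'_N$, with empirical norm $\|\cdot\|_{N'}$. For fixed $g$, we have $\operatorname{Var}\|g\|_{N'}^2\le\|g\|_P^2/N$. Chebyshev's inequality gives $|\|g\|_{N'}-\|g\|_P|\le2/\sqrt N$ with probability at least $3/4$. By symmetrization, it suffices to bound $\sup_g|\|g\|_N-\|g\|_{N'}|$ with failure probability $\rho/4$.

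Condition on the $2N$ points and swap each pair according to a random sign $\sigma_i$. Put
$$|g|_*^2=\|g\|_N^2+\|g\|_{N'}^2,\qquad Z_g=\frac1N\sum_i\sigma_i\big(g(x_i)^2-g(x_i')^2\big).$$
After the swaps, the two norms differ by at most $\min\{|g|_*,|Z_g|/|g|_*\}$.

Fix $b>0$ and let $\mathcal G_b=\{g\in\mathcal G:|g|_*\le b\}$. If $g,h\in\mathcal G_b$ are at sup-distance $\tau$ on the points, the coefficients of the signs in $Z_g-Z_h$ have squared sum at most $8\tau^2b^2/N$.

Let $J=\lceil\log_2N\rceil$. By Lemma 1, for $j\le J$, the class $\mathcal G_b$ contains a $2^{-j}$-cover of itself with log-cardinality at most $CK^2L4^j$. For $j=0$, use $\{0\}$. Hoeffding's inequality and a union bound show that, except with probability $\rho/(4(J+2))$, all links from level $j-1$ to level $j$, for all $j\le J$, have increments at most
$$C2^{-j}b\sqrt{\big(K^2L4^j+\log(1/\rho)\big)/N}.$$
The remainder after level $J$ is at most $3b/N$. Summing gives $\sup_{\mathcal G_b}|Z_g|\le Cb\sqrt\alpha$.

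Take a union bound over $b=2,1,\dots,2^{-J}$. Each $g$ either has $|g|_*\le1/N$ or lies in one of these classes with $b\le2|g|_*$. Both cases give the claim. ∎

For a random vector $y$, let $\Lambda_j(y)$ be the sum of the $j$ largest eigenvalues of $\mathbb E yy^T$, padding with zeros if needed.

**Lemma 3.** *On the event of Lemma 2, an empirical risk minimizer $\tilde W$ with $k\le K$ rows and residual $\tilde e$ satisfies*
$$r(\tilde W)-r_k^*\le C\sqrt{\alpha\min\{\Lambda_{2k}(\tilde e),\Lambda_{2k}(x)\}} .$$

*Proof.* Fix any $W$ with $k$ rows. Let $\Pi$ project onto the sum of the row spaces of $\tilde W$ and $W$. The functions $g(x)=\operatorname{dist}(\Pi x,\mathcal C(\tilde W))$ and $h(x)=\operatorname{dist}(\Pi x,\mathcal C(W))$ belong to $\mathcal G$, and
$$f(x;\tilde W)-f(x;W)=g(x)^2-h(x)^2.$$
Empirical optimality gives $\|g\|_N\le\|h\|_N$, so $\|g\|_P-\|h\|_P\le C\sqrt\alpha$. Therefore $r(\tilde W)-r(W)\le C\sqrt\alpha\|g\|_P$. Finally, $g(x)=\|\Pi\tilde e(x)\|\le\|\Pi x\|$ and $\operatorname{rank}\Pi\le2k$. ∎

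Now we prove Theorem 1. The second stage cannot increase the risk, and $\Lambda_{2K}(x)\le1$. Lemma 3 thus gives the bound $C\sqrt\alpha$.

Suppose $s\ge1$, condition on the first batch, and put $\Lambda=\Lambda_{2s}(e)$. Since $\Lambda_{2K}(e)\le\Lambda/\eta$,
$$r(\hat W_1)\le r_K^*+C\sqrt{\alpha\Lambda/\eta}.\tag{2}$$

Let $u_j$, for $j\le\min\{s,D\}$, be the leading orthonormal eigenvectors of $\mathbb E ee^T$, and put $\xi_j=\langle e,u_j\rangle\in[-1,1]$. On the distribution of $e$, the features $t_ju_j$ have risk
$$\mathbb E\|e\|^2-\sum_j\mathbb E(2t_j\xi_j-t_j^2)_+ .$$
If $|\xi_j|>2^{-J}$, one of the $2J$ numbers $t=\pm2^{-1},\dots,\pm2^{-J}$ satisfies $2t\xi_j-t^2\ge\frac34\xi_j^2$. So the best fixed choice of $t_j$ gains at least $3(\mathbb E\xi_j^2-4^{-J})/(8J)$. Since $\Lambda_s(e)\ge\Lambda/2$, the total gain is at least $c\Lambda/L-\alpha$.

The residual lies in the unit ball, so Lemma 3 also applies to the second stage. It yields
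$$r(\hat W)\le r(\hat W_1)-c\Lambda/L+\alpha+C\sqrt{\alpha\Lambda}.$$
With (2), the excess risk is at most $C\sqrt{\alpha\Lambda/\eta}-c\Lambda/L+\alpha$. Maximizing over $\Lambda\ge0$ gives $C\alpha L/\eta$. ∎

### 6.3. Proof of Theorem 2

We use the following published results.

- **Codes** (Spielman, 1996). There are binary linear codes of constant rate and constant relative distance with encoding circuits of linear size.
- **Assignment testers** (Dinur, 2007, building on Ben-Sasson & Sudan, 2008). For a satisfiable circuit of size $S$, there is a list of at most $S\log^CS$ constraints, each on at most $C$ input or auxiliary bits, with two properties. Every accepted input extends to an assignment satisfying all constraints. If an input is at relative Hamming distance $\gamma$ from the accepted set, every extension violates at least a fraction $c\gamma$ of them.
- **FKN theorem** (Friedgut et al., 2002). If $G:\{\pm1\}^n\to\{\pm1\}$ has squared $L^2$ distance $\gamma$ from the affine functions, it differs from some constant or signed coordinate with probability at most $C\gamma$.
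- **Convex concentration** (Talagrand, 1995). A convex $b$-Lipschitz function of independent uniform signs exceeds its median by $t$ with probability at most $2e^{-ct^2/b^2}$.

We choose three constants in order: first $\delta$ small, then $\mu$ small, then $T\ge4$ large. Until the final step, $C$ and $c$ do not depend on them. We take $K$ large in terms of all three.

Let $q\ge100T$ be a fixed power of two. Put
$$m=\lfloor\mu K\rfloor,\qquad n=K-m,\qquad h=\lfloor K/\log^{C_0}K\rfloor,\qquad k=h\log_2q,$$
where $C_0$ is a large absolute constant. A *message* is an element $u\in[q]^h$, identified with $k$ bits.

#### Step 1: Equations that verify one symbol

We need an encoding $\mathrm{Enc}:\{0,1\}^k\to\{0,1\}^{n_0}$, with $k\le n_0=O_T(k)$ and circuit size $O_T(k)$, for which the sign vectors of distinct codewords have inner product at most $n_0/\sqrt T$ in absolute value.

This follows by standard bias reduction (cf. Naor & Naor, 1993). Pad Spielman's code with zeros so that its nonzero words have relative weight in $[c,1/2]$. On each nonzero word, the parity of $C\log T$ independent random positions has bias at most $1/(2\sqrt T)$. Take $\lceil CTk\rceil$ independent such parities, and apply Hoeffding's inequality with a union bound over nonzero messages. Distinct codewords are then also at distance at least $n_0/4$.

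Let $\ell$ be the largest multiple of $n_0$ not exceeding $c_1K$, where the small absolute constant $c_1$ is fixed in Step 2. Thus $\ell\ge c_1K/2$. Let $\mathsf c(u)\in\{0,1\}^\ell$ consist of $\ell/n_0$ repetitions of $\mathrm{Enc}(u)$. A *query* is a triple $\omega=(a,j,b)\in\{0,1\}^\ell\times[h]\times[q]$.

**Lemma 4.** *There is a system of at most $C\ell$ equations*
$$\sum_{v\in E}w_v=\beta_E(\omega)\in\{0,1\}$$
*in at most $C\ell$ Boolean variables, $\ell$ of which form an output $w_{\rm out}$. The sets $E$ do not depend on $\omega$. Each has size at most $C$, and each variable lies in at most $C$ of them. For every query:*

1. *If $u(j)=b$, some solution has $w_{\rm out}=a\oplus\mathsf c(u)$.*
2. *If $w$ violates at most $\gamma\ell$ equations and $\gamma\le c$, then $w_{\rm out}$ is within Hamming distance $C\gamma\ell$ of $a\oplus\mathsf c(u)$ for some $u$ with $u(j)=b$.*

*Proof.* Give each pair $(j,b)$ a distinct $k$-bit name. Consider the circuit that accepts $(Y,Y',u,u')$ when $Y=\mathrm{Enc}(u)$, $Y'=\mathrm{Enc}(u')$, and $u'$ names a pair $(j',b')$ with $u(j')=b'$. It has at most $4n_0$ inputs and size $O_T(k\log k)$. For large $C_0$ and $K$, its assignment tester has at most $\ell$ constraints. Repeat that list until it has between $\ell$ and $2\ell$ constraints.

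For each $t\le\ell$, let $\bar t$ be the corresponding position in the unrepeated code. Introduce variables $A_t$ and $w_{{\rm out},t}$, and add the constraints
$$A_t=a_t,\qquad w_{{\rm out},t}=A_t\oplus Y_{\bar t},\qquad Y'_{\bar t}=\mathrm{Enc}(\mathrm{name}(j,b))_{\bar t}.$$
Only unary constraints depend on $\omega$, and property 1 holds.

Suppose at most $\gamma\ell$ constraints fail. The circuit input is then within $C\gamma n_0$ of an accepted input. Also, $Y'$ is within $\gamma n_0$ of the encoded name of $(j,b)$. By the distance of the code, the accepted input names $(j,b)$ when $\gamma$ is small. The output constraints now give property 2.

Next we bound the number of occurrences, following Papadimitriou & Yannakakis (1991). Replace each variable by one copy per occurrence, and impose equality along a bounded-degree expander on its copies. Under majority decoding, the number of minority copies is at most $C$ times the number of violated equalities. Each minority copy affects one original constraint, and each output variable has only one copy. Both properties are preserved.

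Finally, for each non-unary constraint, introduce a bit $\sigma_\nu$ for every satisfying local assignment $\nu$. Replace the constraint by $\sum_\nu\sigma_\nu=1$ and, for each of its variables $v$, by $w_v+\sum_{\nu:\nu_v=0}\sigma_\nu=1$. These equations can be satisfied exactly when the constraint holds. ∎

#### Step 2: The distributions

We define a matrix $B$ acting on $z\in\{0,1\}^n$. The *primary bits* of $z$ are two copies $z_{v,1},z_{v,2}$ of each variable $v$, and a slack bit $z_{E,\tau,v}$ for each equation $E$, each $\tau\in\{1,2\}^E$ and each $v\in E$. Each primary bit $z_\pi$ has a partner $z'_\pi$. Choose $c_1$ so that this uses at most $K/2$ bits. The remaining bits have zero columns in $B$.

The entries of $Bz$ are:

- a *pin row* $z_\pi+z'_\pi$ for each primary bit;
- a *check row* $\sum_{v\in E}(z_{v,\tau_v}+z_{E,\tau,v})$ for each $(E,\tau)$;
- an *output row* $z_{v,1}+z_{v,2}$ for each output variable.

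There are at most $Cn$ rows, and each row and column has at most $C$ ones. Hence $\|B\|_{op}\le C$.

Let $\xi$ consist of independent uniform indices $t_v\in\{1,2\}$ and independent fair bits $\xi_\pi$. Call $z_{v,t_v}$ the *active* copy of $v$. A check row is *active* if all its copies are active, *idle* if none is, and *mixed* otherwise. A primary bit is *free* if it is an active copy or a slack of a mixed row. Otherwise it is *pinned*. Define $y=y(\omega,\xi)$ as follows.

| Row | Entry of $y$ |
|---|---|
| pin row of a free bit | $1$ |
| pin row of a pinned bit $\pi$ | $2\xi_\pi$ |
| active check row | $\beta_E(\omega)$ plus the sum of $\xi_\pi$ over its slacks |
| idle check row | the sum of $\xi_\pi$ over all its bits |
| mixed check row | the size of $E$ |
| output row | $\xi_\pi$ for the inactive copy |

Given a solution $w$ for $\omega$, set each active copy to $w_v$, and each pinned bit and its partner to $\xi_\pi$. Set each slack of a mixed row to $1-z_{v,\tau_v}$, and the partner of each free bit to its complement. Then
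$$Bz=y+\iota(w_{\rm out}),\tag{3}$$
where $\iota$ places a vector in the output rows.

Call the pin and check rows *guard rows*. Each guard row $e$ has a *low event*, on which $y_e=0$, and a *high event*, on which $y_e=\max_z(Bz)_e$. These are the events that the bit is pinned, or the check row is idle, and that the relevant $\xi_\pi$ are all $0$ or all $1$. They have probability at least $c$ and do not depend on $\omega$. Each entry of $\xi$ affects at most $C$ of them. Their role resembles that of traps in verified computation (Fitzsimons & Kashefi, 2017).

Fix masks $a_1,\dots,a_m\in\{0,1\}^\ell$, to be chosen in Step 5. Let $0<\lambda\le1$ and $0<p\le1/2$. For a table of messages $\theta=(u_1,\dots,u_m)$, the distribution $P_\theta$ produces:

- with probability $1-p$, a *base point* $\kappa(Bz,\lambda z)$, where $z$ is uniform;
- with probability $p$, a *test point* $\kappa(y(\omega,\xi),0)$, where $(i,j)$ is uniform on $[m]\times[h]$ and $\omega=(a_i,j,u_i(j))$.

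Here $\kappa^2=c_2/n$, with $c_2\le1$ small enough that all points lie in the unit ball. The dimension is at most $CK$. In larger dimensions we pad with zeros, and deleting the padded coordinates from a dictionary cannot increase its risk.

Consider the $n$ features given by the columns of the map $z\mapsto\kappa(Bz,\lambda z)$, together with the $m$ features $-\kappa(\iota(a_i\oplus\mathsf c(u_i)),0)$. They reconstruct base points exactly. By (3), their loss on test points is at most $\kappa^2\lambda^2n$. Thus
$$r_K^*\le p\lambda^2.\tag{4}$$
Each of these features has norm $O(1)$.

#### Step 3: Base points determine the dictionary up to low rank

**Lemma 5.** *Let $K'\le n+2m$ and let $z$ be uniform on $\{0,1\}^n$. Suppose matrices $M,M_0$ and a map $g:\{0,1\}^n\to\{0,1\}^{K'}$ satisfy*
$$\mathbb E\|Bz-Mg(z)\|^2\le m,\qquad \mathbb E\|z-M_0g(z)\|^2\le m .$$
*Then there is a subspace $V$ of dimension at most $d:=\lceil C\delta^{-2}m\log^2(1/\mu)\rceil$ such that, for every $g'\in\{0,1\}^{K'}$, some $z'\in\{0,1\}^n$ satisfies*
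$$\operatorname{dist}(Mg'-Bz',V)\le C\delta\sqrt n .$$

*Proof.* Write $l=\log(1/\mu)$, $Z=2z-\mathbf 1$ and $G=2g(z)-\mathbf 1$. Let $H$ denote entropy in nats and $H_b$ the binary entropy function.

*The code has almost full entropy.* Rounding $M_0g(z)$ recovers $z$ with at most $4m$ errors in expectation. By subadditivity and concavity, $H(Z\mid G)\le nH_b(4m/n)\le Cml$. Hence
$$H(G)\ge n\log2-Cml,\qquad \mathrm{KL}(G\,\|\,\mathrm{uniform})\le Cml.\tag{5}$$

*Its coordinates are almost affine.* In $L^2(\{\pm1\}^n)$, let $F$ be the span of $1,G_1,\dots,G_{K'}$, and let $\mathcal A$ be the space of affine functions. Denote their projections by $\Pi_F$ and $\Pi_{\mathcal A}$. The second hypothesis gives $\sum_t\operatorname{dist}(Z_t,F)^2\le4m$. Therefore
$$\operatorname{tr}\big(\Pi_F(I-\Pi_{\mathcal A})\big)\le(K'+1)-(n+1-4m)\le6m.$$
Let $\Sigma=\mathbb E GG^T$. The map $b\mapsto\sum_ib_iG_i$ has a polar decomposition $U\Sigma^{1/2}$, where $U$ is a partial isometry with range in $F$. Put $Q=U^*(I-\Pi_{\mathcal A})U$. Then $0\preceq Q\preceq I$, $\operatorname{tr}Q\le6m$, and
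$$\sum_i\operatorname{dist}(G_i,\mathcal A)^2=\operatorname{tr}(Q\Sigma)=\mathbb E\,G^TQG.$$
For uniform signs $\sigma$ and an independent standard Gaussian vector $\gamma$,
$$\mathbb E e^{\sigma^TQ\sigma/4}=\mathbb E e^{\gamma^TQ^{1/2}\sigma/\sqrt2}\le\mathbb E e^{\gamma^TQ\gamma/4}=\det(I-Q/2)^{-1/2}\le e^{\operatorname{tr}Q/2}.$$
The variational formula for relative entropy and (5) now give $\mathbb E\,G^TQG\le Cml$.

*Almost every bit of $z$ is copied.* By the FKN theorem, there are constants or signed coordinates $G_i^\circ$ with
$$\sum_i\Pr\{G_i\ne G_i^\circ\}\le Cml.\tag{6}$$
Let $S\subseteq[n]$ be the set of coordinates that occur among the $G_i^\circ$. The vector $G$ is determined by $Z_S$ and the pattern of disagreements. Hence, for small $\mu$,
$$H(G)\le|S|\log2+K'H_b(Cml/K')\le|S|\log2+Cml^2.$$
With (5), this gives $n-|S|\le Cml^2$.

*The matrices agree up to low rank.* For each $t\in S$, select one index $i$ with $G_i^\circ=\pm Z_t$. If the sign is negative, complement that code bit. This negates a column of $M$ and adds a constant vector. The map $g'\mapsto Mg'$ thus takes the form
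$$\zeta_0+M_1g'_{(1)}+M_2g'_{(2)},$$
where $g'_{(1)}\in\{0,1\}^S$ holds the selected bits and $M_2$ has at most $Cml^2$ columns. Split $G$ in the same way.

By (6) and Bessel's inequality, $\mathbb E\,G_{(1)}Z_S^T=I+\Delta$ with $\|\Delta\|_F^2\le Cml$. Applying Bessel's inequality to the first hypothesis gives
$$M_1(I+\Delta)+M_2\,\mathbb E\,G_{(2)}Z_S^T=B_S+R,\qquad\|R\|_F^2\le4m,$$
where $B_S$ consists of the columns indexed by $S$.

Split the singular values at $\delta$. This gives $\Delta=\Delta_0+\Delta_1$ and $R=R_0+R_1$, where $\Delta_0,R_0$ have operator norm at most $\delta$ and $\Delta_1,R_1$ have rank at most $Cml/\delta^2$. Let $V$ be spanned by $\zeta_0$ and the columns of $M_2$, $R_1$ and $M_1\Delta_1$. Then $\dim V\le d$. Modulo a matrix with columns in $V$,
$$M_1-B_S\equiv(R_0-B_S\Delta_0)(I+\Delta_0)^{-1}.$$
The right side has operator norm at most $C\delta$. Take $z'=g'_{(1)}$ on $S$ and zero elsewhere. ∎

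#### Step 4: Reconstructing a test point requires a stored codeword

Let $V'\subseteq\mathbb R^\ell$ be spanned by the all-ones vector and the restriction of $V$ to the output rows. Thus $\dim V'\le d+1$. Say that a subspace *stores* $(a,u)$ if the sign vector $(-1)^{a\oplus\mathsf c(u)}$ is within distance $\sqrt\ell/2$ of it.

**Lemma 6.** *Choose $\delta$ and then $\mu$ small enough, and let $M,V$ be as in Lemma 5. Fix a query $\omega=(a,j,b)$. If $V'$ stores no $(a,u)$ with $u(j)=b$, then with probability at least $1/2$ over $\xi$,*
$$\min_{g'\in\{0,1\}^{K'}}\|y(\omega,\xi)-Mg'\|>\delta\sqrt n .$$

*Proof.* For $\zeta\in V$, define
$$\Phi(\zeta)=\sum_{\text{guard }e}\big(\zeta_e^+\mathbf 1[\text{low event of }e]+\zeta_e^-\mathbf 1[\text{high event of }e]\big).$$
Then $\mathbb E\Phi(\zeta)\ge c\|\zeta_{\rm guard}\|_1$. As a function of the independent entries of $\xi$, it has bounded differences with squared sum at most $C\|\zeta\|^2$. If $\|\zeta\|\le C\sqrt n$, McDiarmid's inequality bounds the probability of a downward deviation $\delta n$ by $e^{-c\delta^2n}$.

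The ball of radius $C\sqrt n$ in $V$ has a $\delta\sqrt n$-net of size $(C/\delta)^d$. Both $\Phi$ and $\|\zeta_{\rm guard}\|_1$ are $C\sqrt n$-Lipschitz in $\zeta$. Choose $\mu$ so that $d\log(C/\delta)\le c\delta^2n/2$. Then, with probability at least $1/2$,
$$\|\zeta_{\rm guard}\|_1\le C\Phi(\zeta)+C\delta n\quad\text{for all }\zeta\in V\text{ with }\|\zeta\|\le C\sqrt n.\tag{7}$$

Assume (7), and suppose $\|y-Mg'\|\le\delta\sqrt n$. Lemma 5 supplies a Boolean $z$ and $\zeta\in V$ with
$$\|y-Bz-\zeta\|\le C\delta\sqrt n.\tag{8}$$
In particular $\|\zeta\|\le C\sqrt n$. On a low event $(y-Bz)_e\le0$, and on a high event $(y-Bz)_e\ge0$. Therefore
$$\Phi(\zeta)\le\|y-Bz-\zeta\|_1\le C\delta n.$$
By (7) and (8), $\|(y-Bz)_{\rm guard}\|_1\le C\delta n$. This vector has integer entries, so $Bz$ and $y$ agree on all but $C\delta n$ guard rows.

Put $w_v=z_{v,t_v}$. Equation $E$ holds whenever there is agreement on its active check row and on the pin rows of that row's slacks. So $w$ violates at most $C\delta n\le C'\delta\ell$ equations. For small $\delta$, Lemma 4 gives a message $u$ with $u(j)=b$ and
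$$\|w_{\rm out}-(a\oplus\mathsf c(u))\|\le C\sqrt{\delta n}.$$

On an output row, $y-Bz$ equals $-w_v$ whenever there is agreement on the pin row of the inactive copy. All entries of $y-Bz$ are bounded, so (8) gives $\|w_{\rm out}+\zeta_{\rm out}\|\le C\sqrt{\delta n}$. Hence $\mathbf 1-2(a\oplus\mathsf c(u))$ is within $C\sqrt{\delta n}$ of $V'$. For small $\delta$ this is at most $\sqrt\ell/2$, contrary to the hypothesis. ∎

#### Step 5: A small subspace stores few codewords

Let $m_0=\lceil m/100\rceil$. Decrease $\mu$ if necessary, and then fix $T$, so that for large $K$,
$$\frac{d+1}{\ell}+\frac{2(d+1)}{m_0T}\le2^{-10}.\tag{9}$$

**Lemma 7.** *There are masks $a_1,\dots,a_m$ such that every subspace of $\mathbb R^\ell$ of dimension at most $d+1$ stores fewer than $T$ pairs $(a_i,u)$ for all but at most $m/100$ indices $i$.*

*Proof.* Choose the masks independently and uniformly. Fix $m_0$ indices and $T$ distinct messages for each. Let $X$ have as rows the resulting $J=m_0T$ sign vectors. Define $\psi=\max_\Pi\|X\Pi\|_F$, over orthogonal projections of rank at most $d+1$. If one subspace stores all these pairs, then $\psi^2\ge\frac34J\ell$.

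Distinct rows with the same index have squared inner product at most $\ell^2/T$. Rows with different indices have expected squared inner product $\ell$. Thus $\mathbb E\|XX^T\|_F^2\le2J\ell^2+J^2\ell$. Since $\psi^2\le\sqrt{d+1}\,\|XX^T\|_F$, condition (9) gives $\mathbb E\psi^2\le J\ell/32$. So $\psi$ has a median at most $\sqrt{J\ell}/4$.

The function $\psi$ is convex and $\sqrt T$-Lipschitz in the signs of the masks. Convex concentration gives
$$\Pr\{\psi^2\ge\tfrac34J\ell\}\le2e^{-cm_0\ell}.$$
There are at most $(m2^{kT})^{m_0}$ choices of indices and messages. Since $kT+\log m=o(\ell)$, a union bound finishes the proof. ∎

#### Step 6: The estimator must see the symbols

Fix these masks. From now on $\delta,\mu,T$ are absolute constants. Set
$$p=\frac{17\epsilon}{c_2\delta^2},\qquad\lambda^2=\frac{16\epsilon}{c_2\mu}.$$
Take the constant $c$ of the theorem to be at most $\mu$, and small enough that $p\le1/2$ and $\lambda\le1$. Then (4) gives $r_K^*\le C\epsilon^2$. The estimator has at most $K+m=n+2m$ features.

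Call $\hat W$ *admissible* if its mean loss on base points is at most $8\epsilon$. This property does not depend on $\theta$, and it holds whenever $r(\hat W)\le4\epsilon$. Write $\hat W^Tg=\kappa(Mg,\lambda M_0g)$. For an admissible dictionary, optimal codes of the base points satisfy
$$\mathbb E\|Bz-Mg(z)\|^2+\lambda^2\,\mathbb E\|z-M_0g(z)\|^2\le8\epsilon n/c_2\le\lambda^2m.$$
Lemma 5 therefore applies. Fix $V$ and $V'$ as functions of $\hat W$ alone.

Call $(i,j)$ *covered* if $\hat W$ is admissible and $V'$ stores some $(a_i,u)$ with $u(j)=u_i(j)$. If $\hat W$ is admissible and at most half of the pairs are covered, Lemma 6 gives
$$r(\hat W)\ge p\cdot\tfrac14\kappa^2\delta^2n>4\epsilon.$$
Thus $r(\hat W)\le4\epsilon$ requires more than half of the pairs to be covered.

Fix the estimator's random seed and draw $\theta$ uniformly. Condition on the sample, together with the indices $(i,j)$ and symbols $u_i(j)$ used by its test points. This determines $\hat W$, while every unseen symbol remains uniform on $[q]$. If fewer than $T$ pairs $(a_i,u)$ are stored, an unseen pair $(i,j)$ is covered with probability at most $T/q$. By Lemma 7, the expected fraction of covered pairs is at most
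$$\frac{Np}{mh}+\frac1{100}+\frac Tq.$$
For $N\le mh/(100p)$, this is at most $0.03$. Markov's inequality gives $\Pr\{r(\hat W)\le4\epsilon\}\le0.06$.

Average over the seed, and choose a table $\theta$ for which the same bound holds. Finally, $mh/(100p)\ge K^2/(\epsilon\log^{C_0+1}K)$ for large $K$. ∎

### 6.4. Proof of Proposition 3

We use Assouad's method, as Bartlett et al. (1998) do for clustering. Put $\Delta=4(\epsilon+\eta)\le1/2$ and $w=\epsilon/(\epsilon+\eta/2)$. Let $e_{t,\pm}$, for $t\le K$, be an orthonormal basis of $\mathbb R^{2K}$. For uniform $\theta\in\{\pm1\}^K$, give $e_{t,\pm}$ mass $w(1\pm\theta_t\Delta)/(2K)$, and put the remaining mass at zero. Using the heavier point of each pair as a feature shows that $r_K^*\le w(1-\Delta)/2$.

Let $\Pi$ project onto the row space of $\hat W$, and put $b_t=\|\Pi e_{t,+}\|^2-\|\Pi e_{t,-}\|^2\in[-1,1]$. Since $f(x;\hat W)\ge\|x-\Pi x\|^2$ and $\operatorname{tr}\Pi\le(1+\eta)K$,
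$$r(\hat W)-r_K^*\ge\frac w2\Big(\Delta-\eta-\frac\Delta K\sum_t\theta_tb_t\Big).$$
Flipping $\theta_t$ gives a per-sample relative entropy of at most $3w\Delta^2/K\le96\epsilon(\epsilon+\eta)/K$. If $N\le K/(200\epsilon(\epsilon+\eta))$, Pinsker's inequality gives $\mathbb E\theta_tb_t<1/2$. The expected excess risk then exceeds $w(\Delta/4-\eta/2)=\epsilon$. ∎

### 6.5. Proof of Proposition 5

Take $N+1$ independent observations with Gram matrix $G$. Let $d_i\le1$ be the distance from $x_i$ to the span of the others. Let $\Pi$ project onto the orthogonal complement of the leading $\min\{K,N+1\}$ eigenvectors of $G$. Then
$$(\Pi G\Pi)_{ii}=\Big\|\sum_j\Pi_{ji}x_j\Big\|^2\ge\Pi_{ii}^2d_i^2.$$
Hence $d_i^2\le(\Pi G\Pi)_{ii}+2(1-\Pi_{ii})$, and so $\sum_id_i^2\le\operatorname{tr}(\Pi G)+2K$.

The trace is the error of the best rank-$K$ approximation to the data. It is therefore at most $\sum_if(x_i;W)$ for every $K$-row dictionary $W$. Exchangeability gives $\mathbb E d_{N+1}^2\le r_K^*+2K/(N+1)$.

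Compute an orthonormal basis of the span of $x_1,\dots,x_N$. For each basis vector $u$, output $-u$ and $2^{-j}u$ for $0\le j\le\lceil\log_2N\rceil$. Their subset sums approximate every coefficient in $[-1,1]$ to within $1/N$. This adds at most $1/N$ to the squared error. ∎
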